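# Stability of equivalence and the least potential in labelling problems with forbidden label pairs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schlesinger and Flach bound the optimum of a labelling problem by the least potential in its equivalence class. We ask how large the error of this bound can be, relative to the spread of qualities, when some label pairs are forbidden. Up to a linear factor, this is also the question of whether two problems with nearly equal qualities can be given nearly equal weights.

Fix a label set and a set of constraint types that includes equality and the pinning of a label, and let $m$ be the number of neighbouring pairs. If the constraints have a Taylor polymorphism, the worst ratio is at most $m^{O(\log\log m)}$. Otherwise it is at least $2^{\Omega(m)}$. A polynomial bound holds for a class that includes all constraints with a majority or Maltsev polymorphism. In the Taylor case, the largest difference of qualities of two problems with the same constraints can be estimated in polynomial time within the factor $m^{O(\log\log m)}$. This strengthens the recent theorem that exact equivalence can be recognised. The main tool is an inclusion–exclusion formula with $v^{O(\log\log n)}$ terms for $n$ sets with $v$ Venn regions.

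## 1. FORMULATION OF THE STABILITY PROBLEM

Let $T$ be a finite set of pixels, $K$ a finite set of labels, and $\Im$ a set of $m$ pairs of neighbours that covers $T$. Each pair $e\in\Im$ carries a relation listing its allowed label pairs. Let $R\subseteq K^T$ be the set of labellings that satisfy all these relations. We assume $R\ne\emptyset$. Write $k_e$ for the restriction of a labelling $k$ to $e$, and put $R_e=\{k_e: k\in R\}$.

A label pair outside $R_e$ can be given the weight $-\infty$ without changing the quality of any labelling. So we regard a *problem* as an array $g$ of functions $g_e:R_e\to\mathbb R$, with the weights of single pixels absorbed into them. Its quality, potential and size are

$$G(k)=\sum_e g_e(k_e),\qquad \Phi(g)=\sum_e\max g_e,\qquad \|g\|=\sum_e\max|g_e| .$$

Two problems are *equivalent* if their qualities agree on $R$. Let $\Phi^*(g)$ be the least potential of a problem equivalent to $g$.

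The approach of Schlesinger and Flach [13] succeeds when $\Phi^*(g)=\max G$ and gives no labelling otherwise. To measure how badly it can miss, let $\rho$ be the least number, not below 1, such that

$$\Phi^*(g)-\min G\le\rho\,(\max G-\min G)\quad\text{for all } g. \tag{1}$$

Let $\kappa$ be the least number such that every $g$ has an equivalent $g'$ with

$$\|g'\|\le\kappa\max|G|. \tag{2}$$

Applied to a difference of two problems, (2) is a stability statement. If their qualities differ by at most $\varepsilon$, an equivalent transformation brings their weights within $\kappa\varepsilon$ of each other.

The two numbers are related by

$$\rho\le\kappa\le 2m\rho+1. \tag{3}$$

For the first inequality, add a constant so that $\max G=-\min G=M$. Then $\Phi^*-\min G\le(\kappa+1)M\le2\kappa M$. For the second, let $g$ have the least potential and let $|G|\le M$. For all $k\in R$ and $e\in\Im$,

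$$0\le\max g_e-g_e(k_e)\le\Phi(g)-G(k)\le2\rho M.$$

Now fix $k\in R$, subtract $g_e(k_e)$ from each $g_e$, and add $G(k)$ to one of them.

A *language* $\Gamma$ is a set of binary relations on $K$ that contains equality and all relations $\{a\}\times K$. Let $\kappa_\Gamma(m)$ and $\rho_\Gamma(m)$ be the largest values of $\kappa$ and $\rho$ when there are at most $m$ pairs, each carrying a relation from $\Gamma$. Constants in $O$ and $\Omega$ may depend on $\Gamma$.

A *polymorphism* of $\Gamma$ is an operation on $K$ which, applied coordinatewise, preserves every relation of $\Gamma$. It then preserves $R$. The language is *Taylor* if, for some prime $p$, it has a polymorphism $c$ with

$$c(a,\dots,a)=a,\qquad c(a_1,a_2,\dots,a_p)=c(a_2,\dots,a_p,a_1). \tag{4}$$

By the theorem of Barto and Kozik [1], this agrees with the usual definition.

Earlier work falls into three groups. The first concerns problems without forbidden pairs. On a connected neighbourhood, equivalence then amounts to moving weights between pairs with a common pixel [13, 14]. For two labels, Boland et al. [2] showed that a ratio closely related to $\rho$ has worst order $\sqrt{|T|}$.

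The second group concerns exact identities on $R$, under the name of ideal membership. This study was begun by Mastrolilli [11]. Bulatov and Rafiey [5] proved hardness outside the Taylor case, and polynomial solvability in bounded degree for all Taylor languages was recently proved in [6]. Exact recognition does not bound $\kappa$. The only earlier general bound known to us is the exponential one given by linear algebra, which suffices for questions of bit complexity [12].

The third group concerns short inclusion–exclusion formulas. Goaoc et al. [9] obtained $v^{O(\log^2 n)}$ terms with coefficients $\pm1$ for $n$ sets with $v$ nonempty Venn regions. We lower this exponent to $O(\log\log n)$ and show that such formulas control $\kappa$ for every Taylor language.

## 2. DESCRIPTION OF THE APPROACH

We construct short signed combinations of labellings in which one part of the weights is visible and the other parts cancel. A bound on the qualities then bounds that part of the weights.

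### 2.1. Short inclusion–exclusion formulas

Identify subsets of a finite set $E$ with their characteristic vectors. For a multilinear polynomial $P=\sum_I P_I\prod_{j\in I}y_j$ and $\lambda\ge1$, put $\|P\|_\lambda=\sum_I|P_I|\lambda^{|I|}$.

**Theorem 1.** Let $X$ be a family of subsets of $E$ with $\emptyset\in X$. Suppose that some set of at most $n$ elements, $n\ge2$, meets all nonempty members of $X$. Put $r=\lceil\log_2\log_2n\rceil$. For every $\lambda\ge1$ there is a multilinear polynomial $P$ with coefficients in $\{0,\pm1\}$ such that $P(\emptyset)=1$, $P$ vanishes on the other members of $X$, and

$$\|P\|_\lambda\le2\,(3|X|^r)^{6\lambda}.$$

*Proof.* We use the classical expansion by the first element of a set. The work lies in choosing the order of the elements.

Put $q_i=2^{2^i}$ for $i\ge0$, and $q_{-1}=1$. Let $\nu(S)\ge1$ be the number of members of $X$ disjoint from $S$. Define

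$$\Psi(X)=\min\prod_{i=0}^r\nu(S_i)\exp(|S_i|/q_i), \tag{5}$$

where the minimum is over all chains $S_0\subseteq\dots\subseteq S_r\subseteq E$ with $\nu(S_r)=1$. Take for $S_r$ the set from the hypothesis, and let the other sets be empty. Since $q_r\ge n$, this gives $\Psi(X)\le3|X|^r$.

Fix $r$ and $a=6\lambda$. We prove by induction on $|X|$ that every family containing $\emptyset$ has a polynomial of the required kind with $\|P\|_\lambda\le2\Psi(X)^a$. For $X=\{\emptyset\}$ take $P=1$.

Choose a minimising chain. Order $S_r$ so that every $S_i$ is an initial segment, and let $E_j$ be the set of predecessors of $j$. Put

$$X_j=\{x\cap E_j:\ j\in x\in X\},\qquad J=\{j\in S_r:\ \emptyset\in X_j\}.$$

Regard $X_j$ as a family of subsets of $E_j$. It is smaller than $X$, so for $j\in J$ induction supplies a polynomial $P_j$ in the variables of $E_j$. Set

$$P=1-\sum_{j\in J}y_jP_j .$$

Clearly $P(\emptyset)=1$. At a nonempty $x\in X$, the term $y_jP_j$ equals 1 if $j$ is the first element of $x\cap S_r$, and 0 otherwise. That first element belongs to $J$, so $P(x)=0$. Monomials from different terms have different last variables, so the coefficients remain in $\{0,\pm1\}$.

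Let $j\in J\cap(S_i\setminus S_{i-1})$, where $S_{-1}=\emptyset$, and put $l=|S_i|-|E_j|\ge1$. We claim that

$$\Psi(X_j)\le\Psi(X)\exp(-l/q_i)/q_{i-1}. \tag{6}$$

Use the chain $S_0,\dots,S_{i-1},E_j,\dots,E_j$ for $X_j$. No factor of (5) increases, and factor $i$ is multiplied by at most $\exp(-l/q_i)$. This proves (6) for $i=0$.

For $i\ge1$, adding $j$ to $S_{i-1}$ gives another valid chain for $X$. By minimality,

$$\nu(S_{i-1}\cup\{j\})\ge\exp(-1/q_{i-1})\,\nu(S_{i-1}).$$

Hence at most $\nu(S_{i-1})/q_{i-1}$ members of $X$ contain $j$ and avoid $S_{i-1}$. In passing to $X_j$, factor $i-1$ is therefore divided by at least $q_{i-1}$. This proves (6).

For fixed $i$, different $j$ have different $l$, and $\sum_{l\ge1}\exp(-al/q_i)\le q_i/a$. Since $q_i=q_{i-1}^2$ for $i\ge1$,

$$\sum_{j\in J}\Psi(X_j)^a\le\frac{\Psi(X)^a}{a}\Big(2+\sum_{i\ge1}q_{i-1}^{\,2-a}\Big)\le\frac{3\Psi(X)^a}{a}.$$

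Thus $\|P\|_\lambda\le1+6\lambda\Psi(X)^a/a\le2\Psi(X)^a$. ■

Given $n$ sets, let $X$ consist of $\emptyset$ and the index sets of their $v$ Venn regions, and take $\lambda=1$. Then $1-P$ is the inclusion–exclusion formula announced in the abstract.

### 2.2. Signed measures on labellings

Until the end of Section 3, let $\Gamma$ be Taylor and fix $c$ as in (4). Regard $R$ as an algebra whose operations are the polymorphisms of $\Gamma$. A *congruence* is an equivalence relation preserved by these operations, and its *index* is its number of classes. The relation $k_e=k'_e$ is a congruence $\theta_e$ of index at most $s=|K|^2$. All algebras below are quotients of subalgebras of $R$.

A *measure* on an algebra $A$ is any vector $u\in\mathbb R^A$, with norm $\|u\|=\sum_a|u(a)|$. Its *marginal* $u_\eta$ on $A/\eta$ is obtained by summing over the classes of $\eta$. We write $\delta_a$ for the unit mass at $a$.

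Extend $c$ multilinearly to measures. The extension commutes with taking marginals, and

$$\|c(u_1,\dots,u_p)\|\le\|u_1\|\cdots\|u_p\|.$$

For an integer measure $u$,

$$c(u,\dots,u)\equiv u\pmod p. \tag{7}$$

Indeed, the nonconstant $p$-tuples form cyclic orbits of size $p$, whose members contribute equally. The constant tuple $(a,\dots,a)$ contributes $u(a)^p\delta_a\equiv u(a)\delta_a$.

The next lemma belongs to the exact theory, for which cyclic polymorphisms and a rank test are also used in [6]. We claim no novelty for it and prove the form that we need.

**Lemma 1.** Let $\eta_1,\dots,\eta_n$ be congruences of $A$, and let $w_i$ be a measure on $A/\eta_i$. Suppose that, for all $i,j$, the measures $w_i$ and $w_j$ have the same marginal on $A/(\eta_i\vee\eta_j)$. Then some measure on $A$ has all the marginals $w_i$.

*Proof.* First take coefficients in $\mathbb F_p$. Call a subspace an *ideal* if it contains $c(u_1,\dots,u_p)$ whenever it contains one of the arguments. Intersections of ideals are ideals. The kernel $I_i$ of $u\mapsto u_{\eta_i}$ is an ideal, and $I_i+I_j$ is the kernel for $\eta_i\vee\eta_j$.

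Any three ideals satisfy

$$(I+L)\cap(I'+L)=(I\cap I')+L.$$

To see the nontrivial inclusion, let $u$ be congruent modulo $L$ to both $v\in I$ and $v'\in I'$. By (7), $u$ is congruent modulo $L$ to $c(v,v',u,\dots,u)\in I\cap I'$.

Suppose that $u$ has the marginals $w_1,\dots,w_{j-1}$, and that $u'$ has the marginal $w_j$. Then

$$u-u'\in\bigcap_{i<j}(I_i+I_j)=\Big(\bigcap_{i<j}I_i\Big)+I_j .$$

So $u$ can be corrected to have the marginal $w_j$ as well. This proves the lemma over $\mathbb F_p$.

Let $M$ be the integer matrix that takes the $n$ marginals, and $D$ the integer matrix of the compatibility conditions. Then $DM=0$. We have shown that their ranks modulo $p$ add up to $\sum_i|A/\eta_i|$. Their real ranks are no smaller, so $\ker D=\operatorname{im}M$ over $\mathbb R$ too. ■

For an algebra $B$, let $Z(B)$ be the space of measures whose marginal is zero for every congruence other than equality. Below, $C\ge1$ is a sufficiently large constant depending only on $|K|$, $s$ and $p$.

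**Lemma 2.** If $|B|\le s$, every $w\in Z(B)$ can be written as

$$w=\sum_i\alpha_i\,c(w_i,\dots,w_i),\qquad w_i\in Z(B),\qquad\sum_i|\alpha_i|\,\|w_i\|^p\le C\|w\|. \tag{8}$$

*Proof.* The space $Z(B)$ is defined by integer equations. Choose a basis $(w_i)$ of its lattice of integer points. Each $c(w_i,\dots,w_i)$ lies in $Z(B)$, and by (7) it differs from $w_i$ by $p$ times an integer point of $Z(B)$. The matrix of these vectors in the chosen basis is thus the identity modulo $p$, so they form a real basis of $Z(B)$.

The constant is uniform because a set of at most $s$ elements has only finitely many $p$-ary operations and families of partitions. ■

### 2.3. Isolation of one congruence

Lemma 1 gives no useful norm bound on a large algebra. We apply it only to subalgebras of bounded size, and assemble the results by Theorem 1.

**Lemma 3.** Let $\theta$ be a congruence of $R$ of index $b\le s$. Let $H$ be a set of at most $n$ other congruences, each of index at most $b$. For every $w\in Z(R/\theta)$ there is a measure $u$ on $R$ with

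$$u_\theta=w,\qquad u_\eta=0\ \ (\eta\in H),\qquad\|u\|\le L\|w\|, \tag{9}$$

where $L=n^{O(\log\log n)}$.

*Proof.* Put $B=R/\theta$, and let $\pi_\theta:R\to B$ be the quotient map. Choose a set $Q$ of representatives of the $\theta$-classes, and let $A_0$ be the subalgebra it generates. Let $H_0$ consist of those $\eta\in H$ that relate two elements of $A_0$ from different $\theta$-classes. Put $H_1=(H\setminus H_0)\cup\{\theta\}$.

On $A_0$, each $\eta\in H_1$ refines $\theta$ and has at most $b$ classes. It therefore coincides with $\theta$ there, and $Q$ represents all its classes in $R$. Consequently there is a homomorphism $\pi_\eta:R\to B$ with kernel $\eta$ that agrees with $\pi_\theta$ on $A_0$.

For each labelling $k\in R$, define a function $y_k$ on $H_1$ by

$$y_k(\eta)=\begin{cases}1,&\pi_\eta(k)\ne\pi_\theta(k),\\0,&\pi_\eta(k)=\pi_\theta(k).\end{cases}$$

Say that a function $\varphi:H_1\to\mathbb R$ has *cost at most* $\ell$ if, for every $w\in Z(B)$, there is a measure $u$ on $R$ with

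$$\pi_\eta u=\varphi(\eta)\,w\ \ (\eta\in H_1),\qquad u_\eta=0\ \ (\eta\in H_0),\qquad\|u\|\le\ell\|w\|.$$

Cost is subadditive and absolutely homogeneous. We need two further properties.

*The function $1-y_k$ has cost at most $C$.* Let $A$ be generated by $Q\cup\{k\}$. Its elements are values of $(s+1)$-ary operations on these generators, so $|A|\le|K|^{|K|^{s+1}}$. On $A$, prescribe the marginal $w$ for $\theta$. Prescribe the marginal 0 for all $\eta\in H_0$ and for all $\eta\in H_1$ with $y_k(\eta)=1$.

Each such $\eta$ relates two elements of $A$ from different $\theta$-classes. In the second case, these are $k$ and its $\eta$-representative in $Q$. So the join of the restrictions of $\eta$ and $\theta$ to $A$ induces a congruence of $B$ other than equality, and the marginal of $w$ there is zero. Lemma 1 now gives a measure $u$ on $A$ with the prescribed marginals. We can take $\|u\|\le C\|w\|$, since only finitely many families of partitions exist on a set of bounded size.

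For the remaining $\eta\in H_1$, the maps $\pi_\eta$ and $\pi_\theta$ agree on the generators of $A$. Hence $\pi_\eta u=w$, as required. Taking $k\in Q$ shows that the constant 1 also has cost at most $C$.

*If $\varphi,\varphi'$ have costs at most $\ell,\ell'$, then $\varphi\varphi'$ has cost at most $C\ell\ell'$.* Write $w$ as in (8). Let $u_i,u_i'$ be the measures for $\varphi,\varphi'$ corresponding to $w_i$, and let $v_i$ be the copy of $w_i$ on $Q$. Then

$$u=\sum_i\alpha_i\,c(u_i,u_i',v_i,\dots,v_i) \tag{10}$$

has the required marginals, and its norm is at most $C\ell\ell'\|w\|$.

It follows that a polynomial $P$ in the functions $y_k$ has cost at most $C\|P\|_\lambda$, where $\lambda=2C^2$. Apply Theorem 1 with $E=R$ to the sets $x_\eta=\{k:y_k(\eta)=1\}$, $\eta\in H_1$. There are at most $n+1$ of them, and $x_\eta$ is empty exactly when $\eta=\theta$. The nonempty ones can be met by $n$ elements. The resulting polynomial is the indicator of $\theta$ on $H_1$, and its cost is $n^{O(\log\log n)}$. ■

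### 2.4. Transformation into a problem with small weights

We can now remove the large parts of the weights, one index at a time.

**Theorem 2.** If $\Gamma$ is Taylor, then $\rho_\Gamma(m)\le\kappa_\Gamma(m)\le m^{O(\log\log m)}$.

*Proof.* Let $\Theta$ be the set of congruences of $R$ that contain some $\theta_e$. Then $|\Theta|\le n=s^sm$. Let $V_\theta$ be the space of functions on $R$ that are constant on $\theta$-classes. Let $F_b$ be the sum of the spaces $V_\theta$ over all $\theta\in\Theta$ of index at most $b$. Then $G\in F_s$, and $F_1$ consists of the constants.

Suppose that $f\in F_b$, $b\ge2$, and $|f|\le M$. Write $f=\sum f_\theta$ as in the definition of $F_b$. Fix $\theta$ of index $b$, and apply Lemma 3 with $H$ consisting of the other congruences in this sum. For $w\in Z(R/\theta)$ we obtain

$$|\langle f_\theta,w\rangle|=|\langle f,u\rangle|\le LM\|w\|.$$

By the Hahn–Banach theorem, there is $h_\theta\in V_\theta$ with $|h_\theta|\le LM$ such that $f_\theta-h_\theta$ annihilates $Z(R/\theta)$. This annihilator is $\sum_{\eta\supsetneq\theta}V_\eta$, which lies in $F_{b-1}$. Summing over the congruences of index $b$, we get

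$$f-\sum h_\theta\in F_{b-1},\qquad\Big|f-\sum h_\theta\Big|\le(1+nL)M.$$

Start with $f=G$ and repeat this for $b=s,\dots,2$. The result expresses $G$ as a constant plus a sum of functions $h_\theta$. Assign each $h_\theta$ to a pair $e$ with $\theta_e\subseteq\theta$, and the constant to any pair. This gives an equivalent problem with

$$\|g'\|\le2(1+nL)^{s-1}\max|G|. \tag{11}$$

Lemma 3 and (3) finish the proof. ■

The proof uses the constraints only through the invariance of $R$. The bound on $\kappa$ therefore also holds for constraints of any arity preserved by $c$, and for $m$ weight functions of any fixed arity $d$. One takes $s=|K|^d$.

## 3. LANGUAGES WITH A POLYNOMIAL BOUND

Hobby and McKenzie [10] assign one of five types to each covering pair $\beta\prec\gamma$ of congruences of a finite algebra. Say that $\Gamma$ *omits types 1 and 5* if these types do not occur in the variety generated by its algebra of polymorphisms. This holds whenever the variety is congruence modular [10, Theorem 8.5]. In particular, it holds when $\Gamma$ has a majority, near-unanimity or Maltsev polymorphism.

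A *polynomial operation* of an algebra is a composition of its operations and constants. We use the following facts from [10, Chapter 2 and Lemmas 4.17, 4.20]. For $\beta\prec\gamma$, there are a unary polynomial operation $\sigma=\sigma\circ\sigma$ and a set $N$, called a trace, with these properties.

- $N$ is the intersection of the image of $\sigma$ with a $\gamma$-class, and it meets at least two $\beta$-classes.
- In types 3 and 4, $|N|=2$.
- In type 2, there is a ternary polynomial operation $d$ such that, for all $a,b,x\in N$, we have $d(x,a,a)=d(a,a,x)=x$, and $x\mapsto d(x,a,b)$ permutes $N$.

**Theorem 3.** If a Taylor language $\Gamma$ omits types 1 and 5, then $\rho_\Gamma(m)\le\kappa_\Gamma(m)=O(m^{|K|^2-1})$.

*Proof.* By (11), it is enough to obtain (9) with a constant $L$. Divide $H$ into groups according to $\gamma=\theta\vee\eta$. There are at most $s^s$ groups. Formula (10) combines solutions of (9) for two sets of congruences into a solution for their union, with bound $CLL'$. So we may assume that there is one group.

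No $\eta\in H$ is contained in $\theta$, by the condition on indices. Hence $\gamma\ne\theta$. Choose $\beta$ with $\theta\subseteq\beta\prec\gamma$, and take $\sigma$ and $N$ as above. For each $\eta\in H$, any two elements of $N$ are joined by a path of $\theta$-steps and $\eta$-steps. Applying $\sigma$ puts this path inside $N$.

We claim that the uniform probability measures on the $\theta$-classes of $N$ all have the same $\eta$-marginal. If $|N|=2$, the path shows that the two elements are $\eta$-related, which proves the claim.

In type 2, let $a,b\in N$ be $\eta$-related. The map $x\mapsto d(x,a,b)$ injects the $\theta$-class of $a$ in $N$ into that of $b$. By symmetry these classes have equal size, so the map is a bijection between them. It also keeps every element in its $\eta$-class. The two uniform measures therefore have the same $\eta$-marginal, and the claim follows along the paths.

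Subtract two of these measures. We obtain a measure $v$ of norm 2 with $v_\eta=0$ for all $\eta\in H$, and with $v_\theta=\delta_a-\delta_b$ for distinct $a,b\in B=R/\theta$.

Every unary polynomial operation $f$ of $B$ lifts to $R$. The image of $v$ under the lift has norm at most 2, zero $\eta$-marginals, and $\theta$-marginal $\delta_{f(a)}-\delta_{f(b)}$. The components of the graph with edges $\{f(a),f(b)\}$ are the classes of the congruence generated by $(a,b)$. Each $w\in Z(B)$ has zero mass on every component. Routing $w$ along a spanning forest gives (9) with $L=2s$. ■

Growth as a power of $m$ does occur in this class. Take $n$ mutually neighbouring pixels with labels $0,1$, and forbid the pair $(1,1)$. This relation has a majority polymorphism. Let $G$ count the ones, so that $G\in\{0,1\}$ on $R$.

Put mass $1/2$ on each labelling with a single one, and mass $1-n/2$ on the zero labelling. This measure $u$ has probability marginals on all pairs. Hence $\Phi^*\ge\langle G,u\rangle=n/2$, and $\rho\ge n/2$.

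## 4. LANGUAGES WITH EXPONENTIAL GROWTH

Suppose that $\Gamma$ is not Taylor. By [1, 4], there are disjoint nonempty sets $K_0,K_1\subseteq K$ whose union is a subalgebra, and on whose two blocks every polymorphism acts as a projection. Read a label in $K_i$ as the bit $i$. The preimage of any Boolean relation is then preserved by all polymorphisms.

By Geiger's theorem [8], a nonempty relation preserved by all polymorphisms is the projection of the solution set of a finite system of constraints from $\Gamma$. We call such a system a *gadget*. By making copies of pixels with equality constraints, we may assume that its constraints lie on distinct pairs of distinct pixels and cover all its pixels.

A lower bound must allow for equivalent problems that put weights inside the gadgets. We make such weights useless by means of the private disjunction protocol of Feige, Kilian and Naor [7].

**Theorem 4.** If $\Gamma$ is not Taylor, then $\kappa_\Gamma(m)$ and $\rho_\Gamma(m)$ are at least $2^{\Omega(m)}$.

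*Proof.* Let $A=\sum_{i<n}2^ia_i$ and $B=\sum_{i<n}2^ib_i$ be $n$-bit numbers. Let $W$ be the set of bit vectors with $B-A\in\{0,1\}$. It is defined by the conditions

$$a_{i+1}\ne b_{i+1}\iff(a_i,b_i)=(1,0)\quad(0\le i<n-1),\qquad(a_{n-1},b_{n-1})\ne(1,0).$$

These amount to $O(n)$ clauses of at most four literals.

An affine function $\alpha+\sum(\alpha_ia_i+\beta_ib_i)$ that vanishes on $W$ is zero. Indeed, $A=B=0$ gives $\alpha=0$, and $A=B=2^i$ gives $\alpha_i=-\beta_i$. Then $A=2^i-1$, $B=2^i$ gives $\beta_i=\sum_{j<i}\beta_j$, so all coefficients vanish. Consequently every affine function equal to $B-A$ on $W$ has coefficient $2^{n-1}$ at $b_{n-1}$.

For each clause, with literals $l_j\in\{0,1\}$, introduce its own variables $\mu\in\mathbb F_5\setminus\{0\}$ and $r_j,h_j\in\mathbb F_5$. Replace the clause by the separate conditions

$$h_j=\mu l_j+r_j\ \text{ for each }j,\qquad\sum_jr_j=0,\qquad\sum_jh_j\ne0. \tag{12}$$

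They are solvable exactly when the clause holds. Encode each new variable by three bits, and realise each condition by a gadget with its own auxiliary pixels. Only finitely many kinds of gadget are needed, so $m=O(n)$. Put weights on the pixels $a_i,b_i$ so that $G=B-A$. Then $|G|\le1$ on $R$.

For each point of $W$, construct a random admissible labelling as follows. In every clause, choose $\mu$ uniformly, and independently choose $(r_j)$ uniformly with sum zero. Represent bits by fixed labels from $K_0$ and $K_1$. Complete each gadget by a fixed rule that depends only on its own bits.

The distribution on a gadget for $h_j=\mu l_j+r_j$ depends only on $l_j$. The distribution of $(r_j)$ does not depend on the point of $W$. Neither does that of $(h_j)$, which is uniform on the vectors with nonzero sum.

Let $g'$ be any equivalent problem. Every neighbouring pair $e$ lies in a gadget, so the expectation of $g'_e$ depends on at most one original bit. It is an affine function of that bit, with slope at most $2\max|g'_e|$ in absolute value. These expectations add up to $B-A$ on $W$. Hence $2\|g'\|\ge2^{n-1}$, and $\kappa\ge2^{n-2}$. The bound for $\rho$ follows from (3). ■

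## 5. RECOGNITION OF NEARLY EQUIVALENT PROBLEMS

The *distance* between two problems with the same constraints is $\max_R|G^1-G^2|$. The test for distance zero is covered by [6]. The preceding bounds give an estimate for every distance.

**Theorem 5.** Let $\Gamma$ be a fixed Taylor language, and let the weights be rational. In polynomial time one can compute $\Phi^*$, and estimate the distance within a factor $m^{O(\log\log m)}$. The factor is polynomial under the hypothesis of Theorem 3.

*Proof.* For $e,e'\in\Im$, form the bipartite graph on $R_e$ and $R_{e'}$ that joins two label pairs if they occur in a common admissible labelling. Its components are the classes of $\theta_e\vee\theta_{e'}$. The sets $R_e$ and these graphs can be found by $O(m^2)$ satisfiability tests with pinned pixels. Each test takes polynomial time for a Taylor language [3, 15].

By duality, Lemma 1 says that the problems of quality zero are spanned by the following operations: choose a component of one such graph, add 1 on its part in $R_e$, and subtract 1 on its part in $R_{e'}$. So both $\Phi$ and $\|\cdot\|$ can be minimised over an equivalence class by a linear program of polynomial size.

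Let $D$ be the least size of a problem equivalent to $g^1-g^2$. Then

$$\max|G^1-G^2|\le D\le\kappa\max|G^1-G^2|.$$

Apply Theorems 2 and 3. ■

For other languages no factor is achievable unless P = NP, as is known from the exact case [5]. To see this, add the literal $\neg x$, with $x$ new, to every clause of a 3-CNF formula, and realise the clauses by gadgets. The qualities $x$ and $0$ are at positive distance exactly when the original formula is satisfiable.

## 6. BINOCULAR STEREOVISION

In the stereovision model of [13], labels are heights and the constraints are $|k(t)-k(t')|\le\Delta_{tt'}$. Even here, if the weights are arbitrary, the whole equivalence class is needed in (1).

Take the cycle $1,2,3,4$ with heights $0,1$, and let $\Delta_{23}=\Delta_{41}=0$ and $\Delta_{12}=\Delta_{34}=1$. Give weight 1 to equal heights on $12$ and to unequal heights on $34$. All other weights are zero. Then $G\equiv1$ and $\Phi^*=1$. However, the uniform distributions on the best label pairs agree at every pixel. Moving weights through common pixels therefore cannot lower the potential below 2.

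For the whole equivalence class, Birkhoff's representation of distributive lattices gives an explicit estimate. It holds for each pair separately and does not depend on the image size.

**Theorem 6.** Let $K$ be ordered, and let $R$ be closed under pointwise minimum and maximum, as it is in the stereovision model. If $|G|\le\varepsilon$ on $R$, some equivalent problem satisfies $|g'_e|\le(2|K|-1)^2\varepsilon$ for every $e$.

*Proof.* Identify $R$ with the down-sets of its poset of join-irreducible elements. Let $x_j$ indicate that the down-set contains $j$. Every nonconstant indicator of a condition $k(t)\ge a$ equals some $x_j$, since the least labelling satisfying the condition is join-irreducible.

Each $g_e$ is thus a linear combination of a constant, at most $2(|K|-1)$ variables $x_j$, and at most $(|K|-1)^2$ products $x_ix_j$. We may take $i,j$ incomparable, since $x_ix_j=x_j$ for $i\le j$. Collect equal monomials in $G$.

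The constant is the value of $G$ at the empty down-set. The coefficient of $x_j$ is the change in $G$ when $j$ is removed from the down-set it generates. The coefficient of $x_ix_j$ is the mixed difference obtained by removing $i$ and $j$ from the down-set they generate. These coefficients are at most $\varepsilon$, $2\varepsilon$ and $4\varepsilon$ in absolute value, respectively.

Assign each monomial to one pair in which it occurred. Then

$$|g'_e|\le\big(1+4(|K|-1)+4(|K|-1)^2\big)\varepsilon=(2|K|-1)^2\varepsilon.\qquad■$$

## CONCLUSION

For a fixed language with equality and pinning, the worst error of the least potential, relative to the spread of qualities, is either at most $m^{O(\log\log m)}$ or at least $2^{\Omega(m)}$. The first case holds exactly for Taylor languages. The same division governs how closely the weights of nearly equivalent problems can be matched. Neither statement needs a complexity assumption.

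The upper bound is polynomial when types 1 and 5 are omitted, which covers the stereovision constraints. We have not determined whether the factor $\log\log m$ in the exponent can be removed for the remaining Taylor languages. By the proof of Theorem 2, it would suffice to replace the bound in Theorem 1 by a polynomial in $|X|$ for every fixed $\lambda$.
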